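# The Minimum Cost of Fairness via a Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fairness constraint can force a classifier to make more mistakes, and it is useful to know how many are unavoidable. For demographic parity, Xian, Yin and Zhao showed that the least possible error is the value of a Wasserstein-barycenter problem on the probability simplex. Their proof converts classifiers into couplings and couplings back into classifiers. We give a shorter proof in which the conversion back is never carried out. Both problems depend on only $k+1$ numbers per group, where $k$ is the number of classes. The values that classifiers achieve form a compact convex set, and no hyperplane separates a coupling from this set, because an argmax classifier does at least as well in every direction. The proof covers arbitrary input spaces and distributions and any finite numbers of classes and groups, and it shows that all the minima are attained.

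## 1 Introduction

A classifier satisfies demographic parity (DP) when it assigns each label at the same rate in every demographic group (Calders et al., 2009). If the groups differ in their true labels, this requirement can conflict with accuracy. The smallest error compatible with DP is then the benchmark for any fair learning algorithm.

Xian et al. (2022, Theorem 1) determined this benchmark for randomized classifiers with access to the group, allowing many classes, many groups and noisy labels. It is the cost of transporting each group's distribution of class probabilities to one common distribution on the labels. The main step of their proof starts from a coupling, disintegrates it to obtain a randomized classifier, and verifies that the classifier reproduces the coupling.

The theorem needs less than this, since it involves a coupling only through its cost and its label distribution. We use this observation as follows.

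1. We show by one pointwise inequality and a separating hyperplane that couplings and classifiers achieve the same compact set of such values (Lemma 2).
2. We deduce the barycenter formula with arbitrary group weights, including the existence of all minimizers (Theorem 1). The same proof handles approximate DP (Appendix A).
3. As a supplement that Theorem 1 does not use, we describe an optimal fair classifier explicitly (Theorem 3). This also recovers the existence and uniqueness of Monge transports, which Xian et al. proved with the nerve theorem.

**Table 1:** The steps of the two proofs of Theorem 1.

| Step | Xian et al. (2022) | This paper |
|---|---|---|
| Error as a transport cost | Condition on the value of the Bayes regressor and use conditional independence | Take the expectation of $Y$ given $X$ |
| From classifiers to couplings | Integrate over level sets, then verify marginals and cost | Pair the class probabilities with the prediction |
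| From couplings to classifiers | Disintegrate, build a kernel, then verify it | Separation, with $\langle v,e_i\rangle\le\max_j v_j$ |
| Existence of minimizers | Compactness for couplings; left implicit for the barycenter | The compact set already used for separation |

### 1.1 Related Work

Barycenter formulas for the cost of DP were obtained for regression by Chzhen et al. (2020) and Le Gouic et al. (2020), and for noiseless binary classification with two groups by Zhao and Gordon (2022). The simplest proof of the general classification formula that we know of is that of Xian et al. (2022, Lemmas 10 and 11). Their conference version (Xian et al., 2023) uses the same correspondence and allows approximate DP.

The first two rows of Table 1 are their observations, which we only shorten. Our change is in the last two rows. Their argument can also be tightened, by writing the disintegration as a conditional expectation, but it then still needs both that construction and an existence argument. Here a single compact set serves both purposes, and we never condition on the value of the Bayes regressor.

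Another line of work describes optimal fair classifiers through Lagrangian duality. Denis et al. (2021) treat two groups under a continuity assumption, which Singer et al. (2026) remove using subdifferentials. Xian and Zhao (2024) treat general parity constraints through an infinite linear program and its dual, and Zhang et al. (2026) treat such constraints at positive tolerance. The argmax classifiers that we use are familiar from these papers. Our proof of Theorem 1 needs neither optimal multipliers nor an analysis of ties.

## 2 Preliminaries

Let $\mu$ be the joint distribution of an input $X$ in a measurable space $\mathcal X$, a one-hot label $Y\in\mathcal Y=\{e_1,\dots,e_k\}\subset\mathbb R^k$, and a group $A\in[m]=\{1,\dots,m\}$. Every group has positive probability, and $\mathbb E_a$ denotes expectation given $A=a$.

The simplex $\Delta_k$ is the convex hull of $\mathcal Y$. We identify a distribution on $\mathcal Y$ with its vector of probabilities $q\in\Delta_k$. Thus the distribution of a $\mathcal Y$-valued random variable $Z$ is $\mathbb EZ$.

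**Definition 1** (Randomized Classifier). A classifier is a measurable map $h:\mathcal X\times[m]\to\Delta_k$, that is, a Markov kernel into $\mathcal Y$. Given $(X,Y,A)$, its prediction $\hat Y$ is drawn from $h(X,A)$. Its error on group $a$ is
$$\mathrm{Err}_a(h)=\mathbb P(\hat Y\ne Y\mid A=a)=1-\mathbb E_a\langle Y,h(X,a)\rangle .$$

**Definition 2** (Demographic Parity). A classifier $h$ satisfies DP if its output distribution $\mathbb E_a h(X,a)$ is the same for all $a$.

**Definition 3** (Wasserstein Distance). Let $r$ be a distribution on $\Delta_k$ and $q$ a distribution on $\mathcal Y$. A coupling of them is a random pair $(R,Z)$, on any probability space, with $R\sim r$ and $Z\sim q$. We set
$$W_1(r,q)=\inf\mathbb E\|R-Z\|_1,$$
where the infimum is over all couplings.

**Convexity.** We use two textbook facts. Each is proved in a few lines in Appendix B.

- **(F1)** If $K\subset\mathbb R^d$ is nonempty, compact and convex and $p\notin K$, then some $v$ satisfies $\langle v,p\rangle>\max_{x\in K}\langle v,x\rangle$.
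- **(F2)** A bounded linear map from a real Hilbert space to $\mathbb R^d$ sends bounded closed convex sets to compact convex sets.

## 3 Fair Classification as a Problem in $\mathbb R^{k+1}$

We prove the barycenter formula, and then describe a classifier that attains it (Section 3.1).

**Definitions.** Let $f^*(x,a)=\mathbb E[Y\mid X=x,A=a]\in\Delta_k$ be the Bayes regressor. Let $r_a^*$ be the distribution of $f^*(X,a)$ given $A=a$.

**Theorem 1** (Minimum Cost of Fairness; Xian et al., 2022). *For every $\mu$ and all weights $w_1,\dots,w_m\ge0$,*
$$\min_{h:\ \mathrm{DP}}\ \sum_{a\in[m]}w_a\,\mathrm{Err}_a(h)=\frac12\min_{q\in\Delta_k}\sum_{a\in[m]}w_a\,W_1(r_a^*,q).\tag{1}$$
*Both minima are attained, as is the infimum defining each $W_1(r_a^*,q)$.*

**Remarks.** Unit weights give Theorem 1 of Xian et al. (2022), and general weights give their Theorem 8. The distributions $r_a^*$ may have atoms, and $q$ may have zero entries.

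**Proof Outline.** We summarize classifiers and couplings by points of $\mathbb R^{k+1}$ and show that the same points arise from both.

Fix a group and drop it from the notation. Write $S=f^*(X)$, which has distribution $r^*$. Since $\mathbb E[Y\mid X]=S$,
$$\mathrm{Err}(h)=1-\mathbb E\langle S,h(X)\rangle.\tag{2}$$
For $s\in\Delta_k$ we have $\|s-e_i\|_1=(1-s_i)+\sum_{j\ne i}s_j=2(1-s_i)$. Hence every coupling satisfies
$$\tfrac12\mathbb E\|R-Z\|_1=1-\mathbb E\langle R,Z\rangle.\tag{3}$$
Define
$$
\begin{aligned}
K&=\big\{\big(\mathbb Eh(X),\ \mathbb E\langle S,h(X)\rangle\big):\ h:\mathcal X\to\Delta_k\text{ measurable}\big\},\\
K'&=\big\{\big(\mathbb EZ,\ \mathbb E\langle R,Z\rangle\big):\ R\sim r^*,\ Z\text{ takes values in }\mathcal Y\big\}.
\end{aligned}
$$
By Eq. (2), $(q,u)\in K$ means that some classifier has output distribution $q$ and error $1-u$. By Eq. (3), $(q,u)\in K'$ means that some coupling of $r^*$ and $q$ has cost $2(1-u)$.

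**Lemma 2.** *The set $K$ is compact, and $K=K'$.*

*Proof.* Up to null sets, the measurable maps $\mathcal X\to\Delta_k$ form a bounded closed convex subset of $L^2(\mu^X;\mathbb R^k)$, where $\mu^X$ is the distribution of $X$ in the group. The map defining $K$ is linear and bounded, so $K$ is compact and convex by (F2).

Taking $(R,Z)=(S,\hat Y)$ shows that $K\subseteq K'$.

Conversely, let $(q,u)\in K'$ come from $(R,Z)$. Given a direction $(\psi,t)\in\mathbb R^k\times\mathbb R$, let $h$ output $e_i$ for the smallest $i$ that maximizes $\psi_i+tS_i$. Because $R$ and $S$ have the same distribution,
$$\langle\psi,q\rangle+tu=\mathbb E\langle\psi+tR,Z\rangle\ \le\ \mathbb E\max_i(\psi_i+tR_i)=\mathbb E\langle\psi+tS,h(X)\rangle .$$
The right side is the inner product of $(\psi,t)$ with a point of $K$. So no direction separates $(q,u)$ from $K$, and $(q,u)\in K$ by (F1). ∎

*Proof of Theorem 1.* Let $K_a=K'_a$ be the set for group $a$, and consider the problem
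$$\text{minimize }\ \sum_a w_a(1-u_a)\quad\text{over }(q,u_1,\dots,u_m)\text{ such that }(q,u_a)\in K_a\text{ for all }a.\tag{4}$$
A classifier can be chosen separately on each group, and DP says that its output distributions equal one common $q$. So Eq. (4) is the left side of Eq. (1). With $K_a'$ written for $K_a$, it is the right side.

The feasible set of Eq. (4) is compact, as is each slice $\{u:(q,u)\in K_a'\}$ for $q\in\Delta_k$. The classifier $h\equiv q$ shows that these sets are nonempty. Hence both minima in Eq. (1), and the infimum defining each $W_1(r_a^*,q)$, are attained. ∎

### 3.1 Explicit Form of an Optimal Fair Classifier

Again fix a group. Suppose that a kernel $T:\Delta_k\to\Delta_k$ is an optimal transport from $r^*$ to $q$, meaning that drawing $Z$ from $T(R)$ gives an optimal coupling. By Eqs. (2) and (3), the classifier $T\circ f^*$ has output distribution $q$ and error $\frac12W_1(r^*,q)$. This is Theorem 3 of Xian et al. (2022).

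Separation also supplies such a $T$ with finitely many parameters. For $\psi\in\mathbb R^k$ and an ordering $\sigma$ of $[k]$, let $g_{\psi,\sigma}(s)=e_i$, where $i$ comes first in $\sigma$ among the maximizers of $s_i+\psi_i$.

**Theorem 3** (Optimal Fair Classifier). *For every $q\in\Delta_k$ there is $\psi\in[0,1]^k$ with the following properties.*

1. *Some convex combination of at most $k$ of the maps $g_{\psi,\sigma}$ is an optimal transport from $r^*$ to $q$.*
2. *A coupling $(R,Z)$ of $r^*$ and $q$ is optimal if and only if $\langle R+\psi,Z\rangle=\max_i(R_i+\psi_i)$ almost surely.*

The proof is in Appendix B. Applying the theorem to each group, with $q$ a minimizer in Eq. (1), gives an optimal fair classifier. It adds a fixed vector to the class probabilities, predicts the largest entry, and breaks ties by a random ordering of the labels.

If $r^*$ gives no mass to any hyperplane $\{s:s_i-s_j=c\}$ with $i\ne j$, ties have probability zero. Part 2 then shows that the optimal coupling is deterministic and unique in distribution. This recovers Lemma 16 of Xian et al. (2022) without algebraic topology.

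## 4 Further Related Work

**Achievable Sets.** Studying decision rules through the convex set of their expected values is classical (Dantzig and Wald, 1951; Dvoretzky et al., 1951). Our combination of compactness and separation follows the standard proof of the generalized Neyman–Pearson lemma (Lehmann and Romano, 2005, Section 3.6). Narasimhan et al. (2015) use the same viewpoint for multiclass confusion matrices. What we add is its use to compare classifiers with couplings.

**Semi-Discrete Transport.** Finding a transport by optimizing over additive weights goes back at least to Aurenhammer et al. (1998). Ties are handled through subgradients by Sørensen and Fosgerau (2020) in discrete choice, by Zhu and Ryzhov (2026) in transport, and by Singer et al. (2026) in fair classification. Theorem 3 is an elementary version of this known principle. Its use of orderings echoes Shapley's (1971) description of the core of a convex game.

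## 5 Conclusion

Classifiers and couplings achieve the same pairs of label distribution and accuracy, because an argmax rule maximizes every linear function of these quantities over both. The barycenter formula and the existence of its minimizers follow from this equality of compact sets. Demographic parity enters only in the last step, as a closed constraint on the label distributions.

## A Additional Discussion: Approximate Demographic Parity

**Theorem 4.** *Let $C\subseteq(\Delta_k)^m$ be nonempty and closed, and let $w_1,\dots,w_m\ge0$. Then, with both minima attained,*
$$\min_{h:\ (\mathbb E_ah(X,a))_a\in C}\ \sum_a w_a\,\mathrm{Err}_a(h)=\frac12\min_{(q_a)_a\in C}\sum_a w_a\,W_1(r_a^*,q_a).$$

*Proof.* By Lemma 2, each side minimizes $\sum_a w_a(1-u_a)$ over the points $(q_a,u_a)_a\in\prod_aK_a$ with $(q_a)_a\in C$. This set is compact. It is nonempty because we may take $h(\cdot,a)\equiv q_a$ for any $(q_a)_a\in C$. ∎

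The choice $C=\{(q_a)_a:\max_{a,b}\|q_a-q_b\|_\infty\le\alpha\}$ gives the approximate-DP formula of Xian et al. (2023).

## B Omitted Proofs from Sections 2 and 3.1

Both convexity facts follow from the projection theorem. It states that a nonempty closed convex set $C$ in a real Hilbert space has a point $z$ nearest to any given $p$, and that $\langle p-z,x-z\rangle\le0$ for all $x\in C$.

*Proof of (F1).* Let $z$ be the point of $K$ nearest to $p$, and put $v=p-z\ne0$. For $x\in K$ we have $\langle v,x\rangle\le\langle v,z\rangle=\langle v,p\rangle-\|v\|^2$. ∎

*Proof of (F2).* Call the set $C$ and the map $L$. The image $L(C)$ is convex and bounded, so it suffices to show that it contains each point $p$ of its closure.

The sets $C_n=\{g\in C:\|Lg-p\|\le1/n\}$ are nonempty, closed, convex and decreasing. Let $g_n$ be the point of $C_n$ nearest to $0$. For $l\ge n$ we have $\langle g_n,g_l-g_n\rangle\ge0$, so
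$$\|g_l-g_n\|^2\le\|g_l\|^2-\|g_n\|^2.$$
The norms are therefore nondecreasing. They are also bounded, so $(g_n)$ is Cauchy. Its limit $g$ lies in $C$ and satisfies $Lg=p$. ∎

*Proof of Theorem 3.* Consider the continuous function
$$\Phi(\psi)=\mathbb E\max_i(S_i+\psi_i)-\langle\psi,q\rangle .$$
Adding a constant to all coordinates of $\psi$ leaves $\Phi$ unchanged, so in minimizing it we may assume $\max_i\psi_i=1$. Then $\max_i(S_i+\psi_i)\ge1$, while a coordinate with $\psi_i\le0$ has $S_i+\psi_i\le1$. Raising the negative coordinates to $0$ thus preserves the maximum and does not decrease $\langle\psi,q\rangle$. Hence a minimizer of $\Phi$ on the compact cube $[0,1]^k$ is a minimizer on $\mathbb R^k$. Fix one, call it $\psi$, and put $q_\sigma=\mathbb E\,g_{\psi,\sigma}(S)$.

Given $d\in\mathbb R^k$, let $\sigma$ list the labels in nonincreasing order of $d_i$. For each $s$ and all sufficiently small $t>0$,
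$$\frac{\max_i(s_i+\psi_i+td_i)-\max_i(s_i+\psi_i)}{t}=\langle d,g_{\psi,\sigma}(s)\rangle .$$
The quotient is at most $\|d\|_\infty$ in absolute value for every $t>0$. By minimality and dominated convergence,
$$0\le\lim_{t\downarrow0}\frac{\Phi(\psi+td)-\Phi(\psi)}{t}=\langle d,q_\sigma-q\rangle .$$
By (F1), $q$ lies in the convex hull of the finitely many $q_\sigma$. Write $q=\sum_\sigma\lambda_\sigma q_\sigma$. Since $\Delta_k$ has dimension $k-1$, Carathéodory's theorem lets us take at most $k$ of the weights $\lambda_\sigma$ to be nonzero. The kernel $T=\sum_\sigma\lambda_\sigma g_{\psi,\sigma}$ then transports $r^*$ to $q$.

Finally, every coupling $(R,Z)$ of $r^*$ and $q$ satisfies
$$\mathbb E\langle R,Z\rangle=\mathbb E\langle R+\psi,Z\rangle-\langle\psi,q\rangle\le\Phi(\psi),$$
with equality exactly under the condition in part 2. The coupling given by $T$ meets that condition, so the bound is attained. Both parts now follow from Eq. (3). ∎
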